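# Double data piling from the ridge equation: a short proof of asymptotically perfect multi-category classification

Claude

*Autonomous unpublished manuscript*

**Abstract** When the dimension grows and the sample size stays fixed, a linear projection can collapse independent test data to one point per class. Kim, Chang, Ahn and Jung (2024) used this second data piling to prove that, under a spiked covariance model, a bias-corrected nearest centroid rule built on negatively ridged discriminant vectors has vanishing error for any number of classes. Their proof rests on explicit limits for the sample eigenvectors. We give a short, self-contained proof that computes no such limit. Multiplying the ridge equation by the unobserved noise matrix shows that the discriminant vectors are asymptotically orthogonal to the spikes, and perfect classification follows. The same step gives the consistency and maximality of the estimated second data piling subspace. The classifier is unchanged, and the assumptions are slightly weaker than the original ones.

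**Keywords** Data piling · HDLSS · Negative ridge · Spiked covariance · Multiclass classification

## 1 Introduction

In high-dimension, low-sample size (HDLSS) classification, there are directions along which the training data have no within-class variation. Each class then projects to a single point, which is known as *data piling* (Marron et al., 2007). Among these directions, the *maximal data piling* (MDP) direction of Ahn and Marron (2010) puts the piles farthest apart. If a few eigenvalues of the covariance matrix are of the order of the dimension $p$, however, test data need not pile along it.

For two classes, Chang et al. (2021) found a direction along which test data do pile as $p\to\infty$. This *second data piling* (SDP) is produced by a projected ridge discriminant vector with a negative ridge parameter. Kim et al. (2024) treated any number $K$ of classes. Their main result, their Theorem 4, is that a bias-corrected nearest centroid rule based on $K-1$ such vectors has error probability tending to zero. Our purpose is to prove this theorem directly from the linear equation that defines the ridge vectors.

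### 1.1 Related work

**Second data piling** The estimator, the classifier and the conclusions of both theorems below are due to Kim et al. (2024), building on Chang et al. (2021). Kim et al. (2022) studied two classes with unequal covariances. The proof of Kim et al. (2024) first finds the limiting inner products of each sample eigenvector with the population spikes, the population means and the sample mean differences (their Lemmas 4 and 5). It repeats the calculation for the test point and the centroids, substitutes the limits into the classifier, and cancels the resulting triple sums.

The shortest argument we know for the central step, orthogonality of the ridge vectors to the spikes, is that of Yoon and Jung (2024, Theorem 4). It concerns deterministic reference directions in place of sample mean differences. It also starts from eigenvector limits, which it takes from Jung et al. (2012) and Chang et al. (2021).

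**High-dimensional noise** Independent noise vectors in high dimensions are nearly orthogonal and of nearly equal length. This is the geometric representation of Hall et al. (2005); see also Jung and Marron (2009). Splitting the Gram matrix into a spiked part and a nearly scalar part is standard (Jung et al., 2012), as is estimating the scalar from the trailing eigenvalues (Yata & Aoshima, 2012). We use these ideas and prove the forms we need.

**Negative ridge** Many weak directions act like an implicit ridge penalty, which a negative explicit penalty can offset (Kobak et al., 2020; Tsigler & Bartlett, 2020). This view guides our argument. We also use the familiar device of writing a ridge solution in dual variables (Saunders et al., 1998).

### 1.2 Our contributions

Our contribution is the proof, whose idea is as follows. Write the scaled within-scatter matrix as $\mathbf B\mathbf B'$ with $\mathbf B=\mathbf U\mathbf F+\mathbf E$. Here $\mathbf U$ holds the spike directions, $\mathbf F$ has full row rank, and the noise satisfies $\mathbf E'\mathbf U=\mathbf 0$ and $\mathbf E'\mathbf E\approx\tau^2\mathbf I$. Let $\mathbf D$ hold the scaled mean differences and $\mathbf H$ the ridge vectors with parameter $\alpha$. In dual variables $\mathbf A$, the ridge equation reads

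$$\mathbf H\approx\mathbf D+\mathbf B\mathbf A,\qquad \mathbf B'\mathbf H=-\alpha\mathbf A .$$

Since $\mathbf E'\mathbf D\approx\mathbf 0$, the first relation gives $\mathbf E'\mathbf H\approx\tau^2\mathbf A$. Subtracting this from the second leaves

$$\mathbf F'\mathbf U'\mathbf H\approx-(\alpha+\tau^2)\mathbf A .$$

Thus the choice $\alpha\approx-\tau^2$ makes $\mathbf H$ nearly orthogonal to the spikes. We never need the value of $\mathbf A$, which is where all the eigenvector formulas would enter. The rigorous proof uses only Chebyshev's inequality, elementary linear algebra and the continuity of the eigenvalues of a symmetric matrix of fixed size.

Section 2 gives the model and the estimator. Section 3 states the orthogonality lemma and its consequences for data piling, and Section 4 states the main theorem. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Data models

The training observations $X_{kj}\in\mathbb R^p$, for $k=1,\dots,K$ and $j=1,\dots,n_k$, are independent. Those of class $k$ share an absolutely continuous distribution with mean $\boldsymbol\mu_k$ and covariance $\boldsymbol\Sigma$. A test observation $Y$ is drawn from one of these distributions, independently of the training data, and $\pi(Y)$ denotes its class. We let $p\to\infty$ with $K$ and the $n_k$ fixed, and put $n=\sum_k n_k$ and $r=n-K$.

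Let $(\lambda_l,\mathbf u_l)$ be the eigenpairs of $\boldsymbol\Sigma$ in decreasing order. The number $m$ of spikes is fixed and satisfies $1\le m<r$; the upper bound is needed to define the ridge parameter (1) below. Write

$$\mathbf U=[\mathbf u_1,\dots,\mathbf u_m],\qquad \mathbf Q=\mathbf I_p-\mathbf U\mathbf U',\qquad \boldsymbol\nu_{ij}=p^{-1/2}\mathbf Q(\boldsymbol\mu_i-\boldsymbol\mu_j).$$

**Assumption 1** (Means) For $i\ne j$, $\|\boldsymbol\mu_i-\boldsymbol\mu_j\|=O(p^{1/2})$ and $\liminf_{p\to\infty}\|\boldsymbol\nu_{ij}\|>0$.

**Assumption 2** (Spikes) For $l\le m$, $\lambda_l=\sigma_l^2p$ with constants $\sigma_l>0$. For $l>m$, $\lambda_l\le M$ with a constant $M$, and $p^{-1}\sum_{l>m}\lambda_l\to\tau^2>0$.

**Assumption 3** (Scores) For an observation $X$ of class $k$, the scores $z_l=\lambda_l^{-1/2}\mathbf u_l'(X-\boldsymbol\mu_k)$, $l\le p$, are the initial terms of one infinite sequence. This sequence satisfies $\mathbb E z_l^4\le M_4$ for a constant $M_4$, and some reordering of it is $\rho$-mixing.

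The only consequence of mixing that we use is the following. Square-integrable functions of two scores lying at least $h$ places apart in the reordered sequence have absolute correlation at most $\rho(h)$, where $\rho(h)\to0$.

Assumptions 1–4 of Kim et al. (2024) imply ours. Their Assumptions 2 and 4 give our Assumptions 2 and 3. Moreover, $\|\boldsymbol\nu_{ij}\|$ is $p^{-1/2}\|\boldsymbol\mu_i-\boldsymbol\mu_j\|$ times the sine of the angle between $\boldsymbol\mu_i-\boldsymbol\mu_j$ and $\operatorname{span}(\mathbf U)$, and their Assumptions 1 and 3 give both factors positive limits. We do not require distinct spikes, means in general position, or the existence of limiting angles.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $O_P$ and $o_P$ refer to this norm. We write $P_{\mathcal V}$ for the orthogonal projection onto $\mathcal V$, and $\operatorname{Angle}$ for the largest canonical angle between two subspaces. Since the results are asymptotic, an object need only be defined, or have its stated dimension, with probability tending to one.

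### 2.2 The signal subspace and the ridge equation

Let $\bar X_k$ be the class means and $\bar X$ the overall mean, and set

$$\mathbf S_W=\sum_{k,j}(X_{kj}-\bar X_k)(X_{kj}-\bar X_k)',\qquad \mathbf D=p^{-1/2}[\bar X_1-\bar X_K,\dots,\bar X_{K-1}-\bar X_K].$$

For $p\ge n$, the observations are almost surely linearly independent. Then $\mathbf S_W$ has $r$ positive eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_r$, with orthonormal eigenvectors $\hat{\mathbf u}_1,\dots,\hat{\mathbf u}_r$. If $P_0$ is the projection onto the null space of $\mathbf S_W$, then $P_0\mathbf D$ has rank $K-1$.

The MDP subspace $\mathcal W_{MDP}$ is the $(K-1)$-dimensional subspace $\mathcal V$ of this null space that maximizes $\sum_k n_k\|P_{\mathcal V}(\bar X_k-\bar X)\|^2$. The maximum is attained exactly when $\mathcal V$ contains every $P_0(\bar X_k-\bar X)$, so $\mathcal W_{MDP}=\operatorname{span}(P_0\mathbf D)$. Hence the sample space $\mathcal S_X=\operatorname{span}\{X_{kj}-\bar X\}$ is the orthogonal sum of the *signal subspace* $\mathcal S$ and a remainder $\mathcal N$:

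$$\mathcal S=\mathcal W_{MDP}\oplus\operatorname{span}(\hat{\mathbf u}_1,\dots,\hat{\mathbf u}_m),\qquad \mathcal N=\operatorname{span}(\hat{\mathbf u}_{m+1},\dots,\hat{\mathbf u}_r).$$

The ridge parameter is

$$\hat\alpha=-\frac1{r-m}\sum_{l=m+1}^r\frac{\hat\lambda_l}{p}.\tag{1}$$

The matrix $\mathbf H$ of projected ridge vectors is the $p\times(K-1)$ matrix with columns in $\mathcal S$ that solves the *ridge equation*

$$(p^{-1}\mathbf S_W+\hat\alpha\mathbf I_p)\mathbf H=\hat\alpha P_{\mathcal S}\mathbf D.\tag{2}$$

Since $P_{\mathcal S}$ commutes with $\mathbf S_W$, this is $\hat\alpha P_{\mathcal S}(p^{-1}\mathbf S_W+\hat\alpha\mathbf I_p)^{-1}\mathbf D$, the matrix $\mathbf H_{\hat\alpha}$ of Kim et al. (2024). The form (2) needs invertibility only on $\mathcal S$, which is verified in Lemma 3.

## 3 Second data piling from the ridge equation

The variation of a test observation that survives projection onto the sample space comes from the spikes. The following lemma shows that the ridge vectors remove it.

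**Lemma 1** *Under Assumptions 1–3, $\mathbf U'\mathbf H=o_P(1)$.*

**Definition 1** (Kim et al., 2024) A $(K-1)$-dimensional subspace $\mathcal V\subset\mathcal S_X$, determined by the training data, is an *SDP subspace* if $p^{-1/2}P_{\mathcal V}(Y-Y^*)=o_P(1)$ whenever $Y$ and $Y^*$ are independent test observations of the same class.

Let $\mathcal T=\operatorname{span}(P_{\mathcal S}\mathbf U)$, and let $\mathcal H$ be the orthogonal complement of $\mathcal T$ in $\mathcal S$. The subspace $\mathcal H$ depends on the unknown $\mathbf U$. Its estimator is $\hat{\mathcal H}=\operatorname{span}(\mathbf H)$.

**Theorem 1** *Under Assumptions 1–3, the following statements hold.*

(i) *For $\mathcal V=\mathcal H$ and for $\mathcal V=\hat{\mathcal H}$, we have $p^{-1/2}P_{\mathcal V}(Y-\boldsymbol\mu_{\pi(Y)})=o_P(1)$. Both are SDP subspaces.*

(ii) *$\operatorname{Angle}(\hat{\mathcal H},\mathcal H)\xrightarrow{P}0$, and every canonical angle between $\hat{\mathcal H}$ and $\mathcal T$ tends to $\pi/2$ in probability.*

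(iii) *For every SDP subspace $\mathcal V$ and test observations $Y_i,Y_j$ of classes $i,j$,*

$$p^{-1/2}\|P_{\mathcal V}(Y_i-Y_j)\|\le p^{-1/2}\|P_{\mathcal H}(Y_i-Y_j)\|+o_P(1).$$

Parts (i) and (ii) contain Theorems 1 and 3 of Kim et al. (2024). Part (iii) says that no SDP subspace separates the test piles better than $\mathcal H$. It yields their Theorem 2, which compares the probability limits of the two distances when these are defined.

## 4 Perfect classification by the bias-corrected nearest centroid rule

A training centroid shares its noise with $\mathbf H$, whereas a test observation does not. This causes a bias, given by the vectors

$$\boldsymbol\xi_j=-\frac{\tau^2}{n_j}\mathbf e_j\quad(j<K),\qquad \boldsymbol\xi_K=\frac{\tau^2}{n_K}(1,\dots,1)'$$

in $\mathbb R^{K-1}$, where $\mathbf e_j$ is the $j$th coordinate vector. Let $\hat{\boldsymbol\xi}_j$ be $\boldsymbol\xi_j$ with $-\hat\alpha$ in place of $\tau^2$. The rule $\phi_{PRS-BCNC,\hat\alpha}$ of Kim et al. (2024) is

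$$\phi(Y)=\operatorname*{argmin}_{1\le j\le K}\|\mathbf g_j(Y)\|,\qquad \mathbf g_j(Y)=p^{-1/2}\mathbf H'(Y-\bar X_j)-\hat{\boldsymbol\xi}_j,$$

with ties broken arbitrarily. Let $\boldsymbol\delta_p(y,j)\in\mathbb R^{K-1}$ be the deterministic vector with $i$th coordinate $\boldsymbol\nu_{iK}'\boldsymbol\nu_{yj}$.

**Theorem 2** (Main theorem) *Under Assumptions 1–3, for a test observation $Y$ of class $y$ and every $j$,*

$$p^{-1/2}\mathbf H'(Y-\bar X_j)=\boldsymbol\delta_p(y,j)+\boldsymbol\xi_j+o_P(1).\tag{3}$$

*Moreover, $\lim_{p\to\infty}\mathbb P\{\phi(Y)\ne\pi(Y)\}=0$.*

The last assertion is Theorem 4 of Kim et al. (2024). Under their assumptions every $\|\boldsymbol\nu_{ij}\|$ converges, so $\boldsymbol\delta_p(y,j)$ converges by polarization and (3) becomes their Lemma 3. The proof of Theorem 2 does not use Theorem 1.

## 5 Conclusion

Asymptotically perfect classification comes from one cancellation: the noise adds $\tau^2\mathbf I$ to the within-class Gram matrix, and the negative ridge removes it. The ridge equation shows this cancellation for all spikes and all classes at once, without reference to the position of any leading sample eigenvector.

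Like the original result, ours takes $m$ as known and the noise level as common to all classes. With class-dependent noise levels, the limit of $\mathbf E'\mathbf E$ need not be scalar, and the cancellation in (A6) below is no longer available. This agrees with the difficulty reported for that setting by Kim et al. (2022, 2024).

## Appendix A Technical details and proofs

Assumptions 1–3 are in force throughout.

### A.1 Asymptotic properties of the noise and the within-scatter matrix

Split a training or test observation $X$ of class $k$ as

$$p^{-1/2}(X-\boldsymbol\mu_k)=\mathbf U\mathbf f+\boldsymbol\varepsilon,\qquad \mathbf f=(\sigma_1z_1,\dots,\sigma_mz_m)',\qquad \boldsymbol\varepsilon=p^{-1/2}\mathbf Q(X-\boldsymbol\mu_k).$$

The vector $\mathbf f$ has a density and does not depend on $p$. The noise $\boldsymbol\varepsilon$ has mean zero and covariance at most $(M/p)\mathbf I_p$.

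**Lemma 2** (i) *$\|\boldsymbol\varepsilon\|^2\xrightarrow{P}\tau^2$.* (ii) *If $\mathbf a=O_P(1)$ is independent of $\boldsymbol\varepsilon$, then $\mathbf a'\boldsymbol\varepsilon=o_P(1)$.*

*Proof* (i) The mean of $\|\boldsymbol\varepsilon\|^2=p^{-1}\sum_{l>m}\lambda_lz_l^2$ tends to $\tau^2$. In the reordered sequence, at most $2h$ indices lie fewer than $h$ places from a given index. Hence

$$\operatorname{Var}(\|\boldsymbol\varepsilon\|^2)\le M^2M_4\{2h/p+\rho(h)\}.$$

Let $p\to\infty$ and then $h\to\infty$, and apply Chebyshev's inequality.

(ii) For $t,R>0$, Chebyshev's inequality conditional on $\mathbf a$ gives

$$\mathbb P(|\mathbf a'\boldsymbol\varepsilon|>t)\le\mathbb P(\|\mathbf a\|>R)+MR^2/(pt^2).$$

Let $p\to\infty$ and then $R\to\infty$. □

Choose a fixed $n\times r$ matrix $\mathbf C$ whose columns are an orthonormal basis of the vectors that sum to zero within every class. Then $\mathbf C\mathbf C'$ is the class-wise centering matrix. With brackets denoting matrices that have one column per training observation, put

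$$\mathbf B=p^{-1/2}[X_{kj}]\mathbf C,\qquad \mathbf F=[\mathbf f_{kj}]\mathbf C,\qquad \mathbf E=[\boldsymbol\varepsilon_{kj}]\mathbf C .$$

Multiplication by $\mathbf C$ removes the class means, so

$$p^{-1}\mathbf S_W=\mathbf B\mathbf B',\qquad \mathbf B=\mathbf U\mathbf F+\mathbf E,\qquad \mathbf U'\mathbf E=\mathbf 0.\tag{A1}$$

The $m\times r$ matrix $\mathbf F$ does not depend on $p$. It has a density, being a surjective linear image of $[\mathbf f_{kj}]$, and so it has rank $m$ almost surely.

By Lemma 2, $[\boldsymbol\varepsilon_{kj}]'[\boldsymbol\varepsilon_{kj}]\xrightarrow{P}\tau^2\mathbf I_n$. Let $\bar{\boldsymbol\varepsilon}_k$ be the average noise in class $k$. The columns of $\mathbf C$ are orthogonal to the class indicators, and therefore

$$\mathbf E'\mathbf E\xrightarrow{P}\tau^2\mathbf I_r,\qquad \mathbf E'\bar{\boldsymbol\varepsilon}_k\xrightarrow{P}\mathbf 0,\qquad \bar{\boldsymbol\varepsilon}_i'\bar{\boldsymbol\varepsilon}_j\xrightarrow{P}\frac{\tau^2}{n_j}1\{i=j\}.\tag{A2}$$

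For a test observation $Y$ of class $y$ with noise $\boldsymbol\varepsilon_Y$, put $\mathbf x_j=p^{-1/2}(Y-\bar X_j)$. By Assumption 1 and Lemma 2(i), both $\mathbf D$ and $\mathbf x_j$ are $O_P(1)$. Their parts orthogonal to the spikes are

$$\mathbf Q\mathbf D\mathbf e_i=\boldsymbol\nu_{iK}+\bar{\boldsymbol\varepsilon}_i-\bar{\boldsymbol\varepsilon}_K,\qquad \mathbf Q\mathbf x_j=\boldsymbol\nu_{yj}+\boldsymbol\varepsilon_Y-\bar{\boldsymbol\varepsilon}_j.\tag{A3}$$

Taking inner products, and using $\mathbf E'=\mathbf E'\mathbf Q$, Lemma 2(ii) and (A2), we obtain

$$\mathbf E'\mathbf D=o_P(1),\qquad \mathbf E'\mathbf x_j=o_P(1),\qquad \mathbf D'\mathbf Q\mathbf x_j=\boldsymbol\delta_p(y,j)+\boldsymbol\xi_j+o_P(1).\tag{A4}$$

Here the $i$th coordinate of $\boldsymbol\xi_j$ arises as the limit of $-(\bar{\boldsymbol\varepsilon}_i-\bar{\boldsymbol\varepsilon}_K)'\bar{\boldsymbol\varepsilon}_j$.

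**Lemma 3** (i) *$\hat\alpha\xrightarrow{P}-\tau^2$. With probability tending to one, (2) has a unique solution with columns in $\mathcal S$, and $\mathbf H=O_P(1)$.*

(ii) *If $\mathbf x=O_P(1)$ and $\mathbf E'\mathbf x=o_P(1)$, then $P_{\mathcal N}\mathbf x=o_P(1)$.*

*Proof* (i) The numbers $\ell_l=\hat\lambda_l/p$ are the eigenvalues of the $r\times r$ matrix

$$\mathbf B'\mathbf B=\mathbf F'\mathbf F+\mathbf E'\mathbf E\xrightarrow{P}\mathbf F'\mathbf F+\tau^2\mathbf I_r .$$

Ordered eigenvalues are continuous and $\mathbf F$ has rank $m$. Hence $\ell_l-\tau^2$ converges in probability to an almost surely positive limit for $l\le m$, and to zero for $l>m$. In particular, $\hat\alpha\xrightarrow{P}-\tau^2$.

On $\mathcal S$, the symmetric matrix $\mathbf B\mathbf B'+\hat\alpha\mathbf I_p$ has eigenvalues $\hat\alpha$ and $\ell_l+\hat\alpha$ for $l\le m$. All of these have almost surely nonzero limits. Its inverse on $\mathcal S$ therefore exists with probability tending to one and is $O_P(1)$.

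(ii) For $l>m$, take a unit right singular vector $\mathbf v$ of $\mathbf B$ with $\mathbf B\mathbf v=\ell_l^{1/2}\hat{\mathbf u}_l$. Then $\|\mathbf F\mathbf v\|^2=\ell_l-\mathbf v'\mathbf E'\mathbf E\mathbf v=o_P(1)$, so

$$\hat{\mathbf u}_l'\mathbf x=\ell_l^{-1/2}\{(\mathbf F\mathbf v)'\mathbf U'\mathbf x+\mathbf v'\mathbf E'\mathbf x\}=o_P(1).\qquad\square$$

### A.2 Proofs of main results

#### Proof of Lemma 1

Put $\mathbf A=-\hat\alpha^{-1}\mathbf B'\mathbf H$, which is $O_P(1)$ by Lemma 3(i). Equation (2) says that $\mathbf H=P_{\mathcal S}\mathbf D+\mathbf B\mathbf A$. By (A4) and Lemma 3(ii), $\mathbf D-P_{\mathcal S}\mathbf D=P_{\mathcal N}\mathbf D=o_P(1)$. Hence

$$\mathbf H=\mathbf D+\mathbf B\mathbf A+o_P(1).\tag{A5}$$

Multiply by $\mathbf E'$. Since $\mathbf E'\mathbf D=o_P(1)$ and $\mathbf E'\mathbf B=\mathbf E'\mathbf E$, we get $\mathbf E'\mathbf H=\mathbf E'\mathbf E\mathbf A+o_P(1)$. Therefore

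$$\mathbf F'\mathbf U'\mathbf H=\mathbf B'\mathbf H-\mathbf E'\mathbf H=-(\hat\alpha\mathbf I_r+\mathbf E'\mathbf E)\mathbf A+o_P(1)=o_P(1).\tag{A6}$$

The matrix $\mathbf F'$ has the left inverse $(\mathbf F\mathbf F')^{-1}\mathbf F$, which does not depend on $p$. Thus $\mathbf U'\mathbf H=o_P(1)$. □

#### Proof of Theorem 2

Lemma 1, (A5) and $\mathbf Q\mathbf B=\mathbf E$ give

$$\mathbf H=\mathbf Q\mathbf H+o_P(1)=\mathbf Q\mathbf D+\mathbf E\mathbf A+o_P(1).\tag{A7}$$

By (A4),

$$\mathbf H'\mathbf x_j=\mathbf D'\mathbf Q\mathbf x_j+\mathbf A'\mathbf E'\mathbf x_j+o_P(1)=\boldsymbol\delta_p(y,j)+\boldsymbol\xi_j+o_P(1),$$

which is (3). Since $\hat{\boldsymbol\xi}_j\xrightarrow{P}\boldsymbol\xi_j$, it follows that $\mathbf g_j(Y)=\boldsymbol\delta_p(y,j)+o_P(1)$.

For $j=y$, we have $\boldsymbol\delta_p(y,y)=\mathbf 0$. For $j\ne y$,

$$\|\boldsymbol\nu_{yj}\|^2=\boldsymbol\nu_{yK}'\boldsymbol\nu_{yj}-\boldsymbol\nu_{jK}'\boldsymbol\nu_{yj}\le2\|\boldsymbol\delta_p(y,j)\|,$$

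because each of the two inner products is a coordinate of $\boldsymbol\delta_p(y,j)$ or is zero. By Assumption 1, $\|\boldsymbol\delta_p(y,j)\|$ is thus bounded away from zero for large $p$. With probability tending to one, $y$ is the unique minimizer of $\|\mathbf g_j(Y)\|$. This holds for each of the $K$ classes, so the error probability tends to zero. □

#### Proof of Theorem 1

We first bound the pseudoinverses of $\mathbf H$ and $P_{\mathcal S}\mathbf U$. Lemma 3(ii) and $\mathbf E'\mathbf U=\mathbf 0$ give $P_{\mathcal N}\mathbf U=o_P(1)$. Since the columns of $\mathbf B$ lie in $\mathcal S\oplus\mathcal N$,

$$\mathbf B'P_{\mathcal S}\mathbf U=\mathbf B'\mathbf U-\mathbf B'P_{\mathcal N}\mathbf U\xrightarrow{P}\mathbf F'.$$

Also, (A7), (A3), (A2) and Lemma 2(ii) give

$$[\bar{\boldsymbol\varepsilon}_1,\dots,\bar{\boldsymbol\varepsilon}_{K-1}]'\mathbf H\xrightarrow{P}\tau^2\operatorname{diag}(n_1^{-1},\dots,n_{K-1}^{-1}).$$

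Both limits have full column rank, and both left factors are $O_P(1)$. The smallest singular value satisfies $s_{\min}(\mathbf G)\ge s_{\min}(\mathbf L'\mathbf G)/\|\mathbf L\|$ whenever $\mathbf L'\mathbf G$ has full column rank. Hence $(P_{\mathcal S}\mathbf U)^\dagger$ and $\mathbf H^\dagger$ are $O_P(1)$. Moreover, with probability tending to one, $\dim\mathcal T=m$ and $\dim\mathcal H=\dim\hat{\mathcal H}=K-1$.

Now let $\mathcal V\subset\mathcal S_X$ be determined by the training data. By independence, $\mathbb E\|P_{\mathcal V}\boldsymbol\varepsilon_Y\|^2\le Mn/p$, so

$$p^{-1/2}P_{\mathcal V}(Y-\boldsymbol\mu_{\pi(Y)})=P_{\mathcal V}\mathbf U\mathbf f_Y+o_P(1).\tag{A8}$$

Furthermore, $P_{\mathcal V}P_{\mathcal T}=(P_{\mathcal V}\mathbf U-P_{\mathcal V}P_{\mathcal N}\mathbf U)(P_{\mathcal S}\mathbf U)^\dagger$, so

$$P_{\mathcal V}\mathbf U=o_P(1)\quad\Longrightarrow\quad P_{\mathcal V}P_{\mathcal T}=o_P(1).\tag{A9}$$

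(i) By definition, $P_{\mathcal H}\mathbf U=P_{\mathcal H}P_{\mathcal S}\mathbf U=\mathbf 0$. By Lemma 1, $\mathbf U'P_{\hat{\mathcal H}}=\mathbf U'\mathbf H\mathbf H^\dagger=o_P(1)$. Apply (A8).

(ii) By (A9), $\|P_{\hat{\mathcal H}}P_{\mathcal T}\|=o_P(1)$. This norm is the largest cosine of a canonical angle between $\hat{\mathcal H}$ and $\mathcal T$. It also equals $\sin\operatorname{Angle}(\hat{\mathcal H},\mathcal H)$, because $\hat{\mathcal H}\subset\mathcal T\oplus\mathcal H$ and $\dim\hat{\mathcal H}=\dim\mathcal H$.

(iii) Apply Definition 1 and (A8) to $m$ independent pairs of test observations from one class. This gives $P_{\mathcal V}\mathbf U\boldsymbol\Delta=o_P(1)$, where the columns of the $m\times m$ matrix $\boldsymbol\Delta$ are the differences $\mathbf f_Y-\mathbf f_{Y^*}$. The matrix $\boldsymbol\Delta$ does not depend on $p$, and it is almost surely invertible because it has a density. Thus $P_{\mathcal V}\mathbf U=o_P(1)$, and (A9) applies.

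The vector $\mathbf x=p^{-1/2}(Y_i-Y_j)$ is $O_P(1)$ and independent of the training data. Lemmas 2(ii) and 3(ii) therefore give $P_{\mathcal N}\mathbf x=o_P(1)$. Consequently,

$$P_{\mathcal V}\mathbf x=P_{\mathcal V}(P_{\mathcal H}+P_{\mathcal T}+P_{\mathcal N})\mathbf x=P_{\mathcal V}P_{\mathcal H}\mathbf x+o_P(1),$$

and taking norms completes the proof. □
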